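\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Offline Robust Multivariate Regression Can Need $\exp(n^{c})$\\
Fixed-Point Iterations on a Contaminated Gaussian Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-point algorithm (reweighted least squares without smoothing, in exact arithmetic) that minimizes the sum of the norms of the residuals in multivariate linear regression. We show that it can be superpolynomially slow on a typical i.i.d.\ sample from one fixed law, in fixed dimension. For two covariates, at least four responses, any contamination fraction $f\in(0,1)$ and any $R>0$, we construct a bounded, well-conditioned discrete design and a bounded contamination of the Gaussian noise, independent of the covariates, with the following property. With probability tending to one, the algorithm started at or within $n^{-2/5}$ of the least-squares estimate stays at distance at least $R$ from the true parameter during $\exp(n^{1/1000})$ iterations. For almost every such start, no residual ever vanishes. Under the same law, the exact minimizer and the one-pass averaged stochastic gradient estimate are both $\sqrt n$-consistent and asymptotically normal. The lower bound extends to more covariates and to the Mahalanobis criterion with known covariance.
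\end{abstract}

\section{Introduction}

This paper deals with the linear model
\begin{equation}\label{model}
Y=\beta^*X+\epsilon ,\qquad X\sim F,\qquad \epsilon\sim(1-f)\,\mathcal N_q(0,\Sigma)+f\,Q ,
\end{equation}
in which $X\in\R^p$ and $\epsilon\in\R^q$ are independent, $\beta^*$ is a $q\times p$ matrix, $\Sigma$ is positive definite, and a fraction $f$ of the noise follows an arbitrary law $Q$.

\textbf{Robust estimation.}
\citet{GRS} estimate $\beta^*$ by minimizing the mean norm of the residuals. They show that the population minimizer has breakdown point at least $1/2$ in model~\eqref{model}, and they give two ways of computing an estimate. The online one is an averaged stochastic gradient algorithm. The offline one is a fixed-point algorithm that generalizes the iteration of \citet{Weiszfeld}. For the latter, they state convergence to the empirical minimizer as the number $t$ of iterations grows (their Theorems~4 and~5), and asymptotic normality under Gaussian noise as $n,t\to\infty$ (their Corollaries~1 and~2). These statements do not say how large $t$ has to be, and the number of iterations remains a free factor in their complexity table.

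\textbf{Objective.}
One would like to combine these results into a guarantee for the estimate that is actually computed: under a small contamination, a polynomial number of iterations from the usual least-squares start should give an accurate estimate. We prove that no such guarantee exists when $p\ge2$ and $q\ge4$. For every $f>0$ there is a single law of the form~\eqref{model} under which $\exp(n^{1/1000})$ iterations leave an error larger than a prescribed constant, with probability tending to one. The criterion is not at fault, since its minimizer is $\sqrt n$-consistent under this law, as is the online estimate.

\textbf{Some related works.}
Reweighted least squares for absolute deviations goes back at least to \citet{Schlossmacher}. For the geometric median, \citet{Kuhn} showed that the iteration can stop on a non-optimal data point, and that it is repelled geometrically by such a point if it does not hit it. \citet{Katz} found the local rates, including the fast convergence to a data point at which the other points are in balance, and \citet{BeckSabach} gave an $O(1/t)$ bound with a data-dependent constant. Convergence to a non-optimal point was exhibited by \citet{RosenXue} for multifacility location, by \citet{SV} for basis pursuit, and by \citet{ABH} for a smoothed variant. \citet{KMS} observed numerically that an adversarial start slows down the first steps of another smoothed variant. On the positive side, rates are known when the weights are smoothed \citep{Beck,KMS,PKV} or damped \citep{SV}.

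The counterexamples just cited are specially chosen finite data sets. That of \citet{SV}, for instance, relies on a residual becoming exactly zero. We know of no earlier superpolynomial lower bound for random samples from a fixed law, where the construction has to survive the sampling fluctuations and has to work for all large $n$ at once. Our example uses the local repulsion and attraction described by Kuhn and Katz. Its overall plan, a chain of traps in which each escape time is a multiple of the previous one, is that of the lower bound of \citet{Du} for gradient descent near the saddle points of a non-convex function. Here the criterion is convex, and the traps are created by the weights.

\textbf{Outline.}
Section~\ref{sec:frame} recalls the algorithms, and Section~\ref{sec:results} states the results. The example is described in Section~\ref{sec:example}. All proofs are gathered in Section~\ref{sec:proofs}.

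\section{Framework}\label{sec:frame}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ from~\eqref{model}. All the laws that we use have a first moment, so we may set
\[
G(\beta)=\E\|Y-\beta X\|,\qquad G_n(\beta)=\frac1n\sum_{i=1}^n\|Y_i-\beta X_i\| .
\]
We write $\hat\beta_n$ for a minimizer of $G_n$ and $\hat\beta_n^{\LS}$ for the least-squares estimate. We put $\sgn(a)=a/\|a\|$, with $\sgn(0)=0$, and $\vect$ stacks the rows of a matrix.

The \emph{offline} estimate is defined by $\beta_{n,t+1}=T_n(\beta_{n,t})$, where
\begin{equation}\label{fix}
T_n(\beta)=\Big(\sum_{i=1}^n\frac{Y_iX_i^T}{\|Y_i-\beta X_i\|}\Big)\Big(\sum_{i=1}^n\frac{X_iX_i^T}{\|Y_i-\beta X_i\|}\Big)^{-1}.
\end{equation}
This is a weighted least-squares fit, and starting from equal weights amounts to taking $\beta_{n,0}=\hat\beta_n^{\LS}$. If a residual is zero, we follow the usual convention and impose it as an equality constraint in the fit \citep[Remark~3.1]{SV}. Theorem~\ref{th:reg} shows that this convention plays no role for almost every start. The Mahalanobis version replaces the norms in~\eqref{fix} and in $G_n$ by $\|y\|_{\Sigma^{-1}}=\|\Sigma^{-1/2}y\|$.

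The \emph{online} estimate is the average $\overline\beta_n$ of $\beta_1,\dots,\beta_n$, where $\beta_0$ is fixed and
\[
\beta_{k}=\beta_{k-1}+c_\gamma k^{-\gamma}\sgn(Y_{k}-\beta_{k-1}X_{k})X_{k}^T,\qquad c_\gamma>0,\quad \gamma\in(1/2,1).
\]

Our example will satisfy the regularity conditions
\begin{equation}\label{reg}
X\text{ is bounded and nonzero},\qquad \E[XX^T]\succ0,\qquad \E[\sgn(\epsilon)]=0,\qquad \E\|\epsilon\|^{-2}<\infty .
\end{equation}

\section{A lower bound for the offline estimation of $\beta^*$}\label{sec:results}

\subsection{The number of iterations}

The main result is the following.

\begin{theorem}\label{th:main}
Let $p=2$, $q\ge4$, $\Sigma\succ0$, $f\in(0,1)$ and $R>0$. There are discrete laws $F$ and $Q$ with bounded supports, depending only on $(\Sigma,f,R)$, such that \eqref{reg} holds, $\frac12I_2\preceq\E[XX^T]\preceq3I_2$, and the following is true for every $\beta^*$. With probability tending to one, every start with $\|\beta_{n,0}-\hat\beta_n^{\LS}\|_F\le n^{-2/5}$ gives
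\[
\|\beta_{n,t}-\beta^*\|_F\ge R\qquad\text{for all }t\le\exp\big(n^{1/1000}\big).
\]
\end{theorem}

Monitoring the size of the steps does not reveal the problem.

\begin{corollary}\label{cor:stop}
Under the law of Theorem~\ref{th:main}, the following holds with probability tending to one. Take any start as in that theorem from which no residual vanishes, and any tolerance $\delta\ge\exp(-\exp(n^{1/1000}))$. The rule that stops as soon as $\|\beta_{n,t+1}-\beta_{n,t}\|_F\le\delta$ terminates, and it returns a point at distance at least $R$ from $\beta^*$.
\end{corollary}

Neither the dimension $p=2$ nor the Euclidean norm is essential.

\begin{corollary}\label{cor:ext}
Let $p\ge2$, $q\ge4$, $\Sigma\succ0$, $f\in(0,1)$ and $R>0$, and fix either algorithm~\eqref{fix} or its Mahalanobis version with known $\Sigma$. There are laws $F$ and $Q$ with bounded supports that satisfy~\eqref{reg}, and a constant $r_0>0$, such that the conclusion of Theorem~\ref{th:main} holds for all starts within $r_0n^{-2/5}$ of $\hat\beta_n^{\LS}$.
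\end{corollary}

\subsection{A comparison with the exact and online estimates}

The next theorem, whose proof is standard, rules out two trivial explanations of Theorem~\ref{th:main}: a biased criterion and a division by zero.

\begin{theorem}\label{th:reg}
Consider model~\eqref{model} with $q\ge4$, $f<1$ and $Q$ of bounded support, and assume~\eqref{reg}. Set $V_\epsilon=\sgn(\epsilon)\sgn(\epsilon)^T$ and $A=\E[(I_q-V_\epsilon)/\|\epsilon\|]$.
\begin{enumerate}
\item[(i)] The unique minimizer of $G$ is $\beta^*$. Both $\sqrt n\,\vect(\hat\beta_n-\beta^*)$ and $\sqrt n\,\vect(\overline\beta_n-\beta^*)$ converge in law to
$\mathcal N_{pq}\big(0,\;A^{-1}\E[V_\epsilon]A^{-1}\otimes\E[XX^T]^{-1}\big)$.
\item[(ii)] With probability tending to one, the starts from which algorithm~\eqref{fix} ever meets a zero residual form a Lebesgue null set.
\end{enumerate}
\end{theorem}

Thus, on the same sample, one pass of the online algorithm gives an error of order $n^{-1/2}$, while $\exp(n^{1/1000})$ passes of the offline algorithm leave an error of at least $R$.

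\begin{remark}
The limit in (i) is given by the same formula as in Corollary~1 of \citet{GRS}. That corollary concerns uncontaminated noise, so we do not contradict it. Theorem~\ref{th:main} shows that it cannot be extended to any contamination neighbourhood along a sequence $t_n\le\exp(n^{1/1000})$, even under~\eqref{reg}. Replacing least squares by a fixed start such as $0$ does not help: the proof only uses the position of $\beta_{n,0}-\beta^*$, so every fixed start fails for some $\beta^*$.
\end{remark}

\begin{remark}
The lower bound is asymptotic and assumes exact arithmetic. The design is built for the purpose and has infinitely many atoms, and we have not optimized the exponent or the constants. The condition $q\ge4$ keeps the Gaussian observations away from the path of the algorithm, and we make no claim for $q\le3$. The bound does not apply to smoothed weights or to a consistent start such as $\overline\beta_n$.
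\end{remark}

\section{Description of the example}\label{sec:example}

Since $R$ is arbitrary, it is enough to prove Theorem~\ref{th:main} and Corollary~\ref{cor:stop} with $R/2$ in place of $R$. Fix a unit eigenvector $e$ of $\Sigma$, and write $U^\perp=(I_q-ee^T)U$ for a vector or a matrix $U$. Let $\theta>0$ be a small parameter.

\textbf{The design.}
Set $\theta_0=0$ and $\theta_k=4^{-k}\theta$ for $k\ge1$. The law $F$ gives mass $1/4$ to each of $(2,1)^T$ and $(2,-1)^T$, and mass $2^{-k-2}$ to
\[
x_k=2^{-k}(1,\theta_k)^T,\qquad k\ge0 .
\]
The first two atoms contribute $\mathrm{diag}(2,1/2)$ to $\E[XX^T]$. The others contribute a positive semidefinite matrix of trace at most $1/2$.

\textbf{The contamination.}
For $j\ge0$, let $k(j)=0$ if $j$ is even and $k(j)=\lceil\log_2(j+1)\rceil$ if $j$ is odd. Let $\pi_j=\theta(j+1)^{-4}$ and
\[
Q=\sum_{j\ge0}\pi_j\,\delta_{2^{-k(j)}c_je}+\Big(\frac12-\sum_{j\ge0}\pi_j\Big)\delta_{\alpha_+e}+\frac12\,\delta_{-2Re}.
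\]
The numbers $c_j\in[0.9R,1.1R]$ and $\alpha_+\ge3R$ will be chosen in Lemma~\ref{lem:track}. Whatever their values, \eqref{reg} holds, because $Q$ has mass $1/2$ on each side of the origin and $\sum_j\pi_j4^{k(j)}<\infty$.

\textbf{Types and rails.}
The \emph{type} $a$ of an outlier is the pair made of its design point $x$ and of the term of $Q$, located at $\alpha e$ say, from which its noise was drawn. With $x[1]$ the first coordinate of $x$, and $\Delta=\beta-\beta^*$, put
\[
\nu_a=\frac{x}{x[1]},\qquad c_a=\frac{\alpha}{x[1]},\qquad m_a=x[1]\,\mathbb P(\text{type }a),\qquad \rho_a=\Delta\nu_a-c_ae .
\]
Type $a$ then contributes $m_a\|\rho_a\|$ to $G$. We have $\|\nu_a\|\le2$ and $\sum_am_a\le2$. We call \emph{rail $j$} the type made of $x_{k(j)}$ and of the term of $Q$ with mass $\pi_j$, and we index it by $j$. Its level is the number $c_j$ above, and
\[
\nu_j=(1,\phi_j)^T\ \text{ with }\phi_j=\theta_{k(j)},\qquad m_j=f\pi_j4^{-k(j)-1}\ge\frac{f\theta}{16(j+1)^{6}} .
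\]

\textbf{The mechanism.}
Here is an informal account. The iterates stay close to the plane $\{\Delta=ev^T:v\in\R^2\}$, in which rail $j$ is the line $\nu_j\cdot v=c_j$. When $\rho_j$ is tiny, its weight is huge and the iterate can only slide along this line. It therefore approaches the point $v_j$ of the line where the criterion is smallest. We let rail $j+1$ pass through $v_j$, so that no force acts on it there. The iterate waits near $v_j$ while $\rho_j$ grows geometrically, and meanwhile $\rho_{j+1}$ shrinks at a faster geometric rate. It leaves along rail $j+1$, to which it is now much closer than it was to rail $j$. The lower bound that we maintain on $\log(1/\|\rho_j\|)$ doubles from one rail to the next.

The angles between consecutive rails are summable, so the whole path stays near $(R,0)^T$. The factors $2^{-k}$ keep all the other types away from the path, which is what allows the noise to be independent of $X$. Finally, the quantities attached to rail $j$ are only polynomially small in $j$, so a sample of size $n$ reproduces a polynomial number of rails accurately enough.

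\section{Proofs}\label{sec:proofs}

\subsection{Choice of the rails}

Let $\tau_j=|\phi_{j+1}-\phi_j|$ and $d_j=(-1)^j(-\phi_j,1)^T$. The slopes $\phi_j$ vanish at even indices and are nonincreasing along odd indices. Hence $(\tau_j)$ is nonincreasing, $\theta/(4(j+2)^2)\le\tau_j\le\theta/(j+1)^2$, and
\begin{equation}\label{geom}
\nu_j\cdot d_j=0,\quad \nu_{j+1}\cdot d_j=\nu_j\cdot d_{j+1}=\tau_j,\quad \nu_i\cdot d_j\ge0\ \ (i\ge j),\quad d_j+d_{j+1}=(\tau_j,0)^T .
\end{equation}

Let $Z\sim\mathcal N_q(0,\Sigma)$ be independent of $X$, and let $h(y)=\E\|Z-ye\|$. Since $\E\|Z^\perp\|^{-1}<\infty$, the even function $h$ is $C^2$, with $h''(y)=\E[\|Z^\perp\|^2/\|Z-ye\|^3]>0$. Define
\begin{gather*}
H(v)=(1-f)\,\E\, h(v\cdot X),\\
L(v)=(1-f)\,\E\frac{XX^T}{\|Z-(v\cdot X)e\|},\qquad M(v)=(1-f)\,\E\frac{\|Z^\perp\|\,XX^T}{\|Z-(v\cdot X)e\|^2}.
\end{gather*}
As $\|Z^\perp\|<\|Z-ye\|$ almost surely, we have $0\prec\nabla^2H\preceq M\prec L$.

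Let $\Bc$ be the closed disc of centre $(R,0)^T$ and radius $\sqrt\theta$. For small $\theta$, we have $\nu_a\cdot v\in[0.9R,1.1R]$ for all $v\in\Bc$ and all types $a$. A type that is not a rail has $c_a\le0.55R$ or $c_a\ge1.5R$, and which case occurs does not depend on the choice of $(c_j)$ and $\alpha_+$. Such a type therefore satisfies $|\nu_a\cdot v-c_a|\ge R/3$ on $\Bc$. It follows that, on $\Bc$,
\[
\Gamma(v):=G(\beta^*+ev^T)=H(v)+b\cdot v+\sum_{j\ge0}m_j|\nu_j\cdot v-c_j|+\text{constant},
\]
where the vector $b$ does not depend on $(c_j)$ or $\alpha_+$.

The contributions of $\alpha_+e$ and $-2Re$ to $b$ add up to $f(\sum_j\pi_j)\E X$, and the other atoms of $Q$ have total mass $O(\theta)$. Thus $b=O(\theta)$. In the second coordinate, the design points $(2,\pm1)^T$ cancel each other and the other ones bring an extra factor $\theta$, so $b[2]=O(\theta^2)$. Set
\[
g_j(v)=\nabla H(v)+b-\sum_{i<j}m_i\nu_i+\sum_{i\ge j+2}m_i\nu_i .
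\]

\begin{lemma}\label{lem:track}
If $\theta$ is small enough, one can choose $(c_j)$, $\alpha_+$, a constant $C$, and points $v_{-1},v_0,v_1,\dots$ within $\sqrt\theta/2$ of $(R,0)^T$, so that the following holds for all $j\ge0$, with $S_j=[v_j,v_{j-1}]$.
\begin{enumerate}
\item[(i)] $v_{j-1}=v_j+\sigma_jd_j$ with $(j+1)^{-2}/C\le\sigma_j\le1$, and $\nu_j\cdot v=c_j$ on $S_j$.
\item[(ii)] $\E[\epsilon X^T]\,\E[XX^T]^{-1}=e\,(v^{\LS})^T$, where $v^{\LS}$ is the midpoint of $S_0$.
\item[(iii)] $g_j(v_j)=\lambda_j\nu_j$ with $6m_j\le\lambda_j\le C$.
\item[(iv)] On $S_j$, the quantity $\nu_i\cdot v-c_i$ is at least $(j+1)^{-4}/C$ if $i\ge j+2$, and at most $-(j+1)^{-4}/C$ if $0\le i\le j-2$.
\item[(v)] There are $\Lambda\succ0$ and $\kappa<1$ such that $M(v)\prec\kappa\Lambda$ and $\Lambda\prec L(v)$ for all $v\in\Bc$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first three steps, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$ and are uniform in $j$ and in $v\in\Bc$. By continuity at $\theta=0$ and $v=(R,0)^T$, there are constants $K_1,K_2>0$ such that
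\begin{equation}\label{limits}
g_j(v)[1]=K_1+o(1),\qquad d_j^T\nabla^2H(v)\,d_j=K_2+o(1).
\end{equation}
Let $L_0$ and $M_0$ be the values of $L$ and $M$ at this limit point, and take $\kappa\in(0,1)$ with $M_0\prec\kappa^2L_0$. Then (v) holds with $\Lambda=\kappa L_0$.

\textbf{The first segment.}
Let $\omega=\E[XX^T]^{-1}\E X$. At $\theta=0$ we have $\E X=(4/3,0)^T$ and $\E[XX^T]=\mathrm{diag}(16/7,1/2)$, so $\omega=(7/12,0)^T+O(\theta)$. Moreover,
\[
\omega[2]\,\E\big[X[2]^2\big]=\E\big[X[2](1-\omega[1]X[1])\big]=\sum_{k\ge1}4^{-k-1}\theta_k(1-2^{-k}\omega[1])>0 .
\]
Hence $v^{\LS}:=R\omega/\omega[1]$ equals $(R,z)^T$ with $0<z=O(\theta)$. Since $d_0=(0,1)^T$,
\[
g_0(v^{\LS})\cdot d_0=(1-f)\Big(\frac{h'(2R+z)-h'(2R-z)}4+\sum_{k\ge1}4^{-k-1}\theta_k\,h'(v^{\LS}\cdot x_k)\Big)+O(\theta^2).
\]
All terms in the parentheses are positive, their sum is $O(\theta)$, and the term $k=1$ is of exact order $\theta$. So the left-hand side is positive and $O(\theta)$. By~\eqref{limits}, there is $0<\sigma_0=O(\theta)$ such that $v_0=v^{\LS}-\frac12\sigma_0d_0$ satisfies $g_0(v_0)\cdot d_0=0$. Put $v_{-1}=v_0+\sigma_0d_0$.

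\textbf{The next segments.}
Suppose that $g_{j-1}(v_{j-1})\cdot d_{j-1}=0$. This means that $g_{j-1}(v_{j-1})=\lambda_{j-1}\nu_{j-1}$, with $\lambda_{j-1}=K_1+o(1)$. As $g_j=g_{j-1}-m_{j-1}\nu_{j-1}-m_{j+1}\nu_{j+1}$, \eqref{geom} gives
\[
g_j(v_{j-1})\cdot d_j=(\lambda_{j-1}-m_{j-1})\tau_{j-1}-m_{j+1}\tau_j=(K_1+o(1))\,\tau_{j-1}.
\]
By~\eqref{limits}, there is $\sigma_j=(K_1/K_2+o(1))\tau_{j-1}$ such that $v_j=v_{j-1}-\sigma_jd_j$ satisfies $g_j(v_j)\cdot d_j=0$. Since $\sum_j\tau_j=O(\theta)$, all these points are within $O(\theta)$ of $(R,0)^T$, so the induction never leaves $\Bc$. Set $c_j=\nu_j\cdot v_j$. This proves (i), and also (iii) because $m_j\le\theta$.

\textbf{The last atom.}
Choose $\alpha_+$ so that $\E\epsilon=(R/\omega[1])e$, that is,
\[
\Big(\frac12-\sum_j\pi_j\Big)\alpha_+=\frac{R}{f\omega[1]}+R-\sum_j\pi_j2^{-k(j)}c_j .
\]
The right-hand side exceeds $2R$ for small $\theta$, so $\alpha_+\ge3R$. The independence of $\epsilon$ and $X$ gives (ii). From now on $\theta\le1/4$ is fixed, and $C$ may depend on it.

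\textbf{Later rails.}
Let $v\in S_j$ and $i\ge j+2$. The vector $v-v_i$ is a nonnegative multiple of $d_j$ plus $\sum_{k=j+1}^i\sigma_kd_k$. By~\eqref{geom},
\[
\nu_i\cdot v-c_i=\nu_i\cdot(v-v_i)\ge\min(\sigma_{j+1},\sigma_{j+2})\;\nu_i\cdot(d_{j+1}+d_{j+2})=\min(\sigma_{j+1},\sigma_{j+2})\,\tau_{j+1}.
\]
This is the first half of (iv).

\textbf{Earlier rails.}
At $v=v_j+sd_j$, the two adjacent rails satisfy
\begin{equation}\label{adjacent}
\nu_{j+1}\cdot v-c_{j+1}=\tau_js,\qquad \nu_{j-1}\cdot v-c_{j-1}=-\tau_{j-1}(\sigma_j-s),
\end{equation}
the second identity being void for $j=0$. So if $0<s<\sigma_j$ and $\nu_i\cdot v<c_i$ for all $i\le j-2$, the derivative of $\Gamma$ at $v$ in the direction $d_j$ is $(g_j(v)+m_{j+1}\nu_{j+1})\cdot d_j$. This equals
\begin{equation}\label{slope}
\mu_j(s):=m_{j+1}\tau_j+\int_0^sd_j^T\nabla^2H(v_j+s'd_j)\,d_j\,ds'\ \ge\ s/C .
\end{equation}

We prove the second half of (iv) by induction on $j$. It is void for $j\le1$. Let $j\ge2$, and assume that the required signs hold on $S_0,\dots,S_{j-1}$. For $i<j$, \eqref{slope} gives $\Gamma(v_{i-1})-\Gamma(v_i)\ge\sigma_i^2/C$, and $g_i(v_i)=\lambda_i\nu_i$ is a subgradient of the convex function $\Gamma$ at $v_i$. Hence, for $i\le j-2$ and any $v$ with $\Gamma(v)\le\Gamma(v_{j-1})$,
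\begin{equation}\label{past}
\lambda_i(\nu_i\cdot v-c_i)\le\Gamma(v)-\Gamma(v_i)\le\Gamma(v_{j-1})-\Gamma(v_{j-2})\le-\sigma_{j-1}^2/C .
\end{equation}
This applies to $v=v_{j-1}$. Now move $v$ from $v_{j-1}$ to $v_j$. As long as the finitely many left-hand sides of~\eqref{past} are negative, $\Gamma$ decreases by~\eqref{slope}, so \eqref{past} remains true. By continuity none of them can reach zero. Thus \eqref{past} holds on all of $S_j$, with a constant that does not depend on $j$.
\end{proof}

\subsection{Control of the sample}

From here on, $C$ and the constants in $O(\cdot)$ depend only on the law just constructed.

Let $\Ic$ be the set of indices of the Gaussian observations. Define $\hat m_a$ as $m_a$, with the empirical frequency of type $a$ in place of its probability. Then
\[
G_n(\beta^*+\Delta)=H_n(\Delta)+\sum_a\hat m_a\|\rho_a\|,\qquad H_n(\Delta)=\frac1n\sum_{i\in\Ic}\|\epsilon_i-\Delta X_i\| .
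\]
We always decompose $\Delta=ev^T+\Delta^\perp$, and we put
\[
w_i=\|\epsilon_i-\Delta X_i\|,\qquad \bar w_i=\|\epsilon_i-ev^TX_i\|\ge\|\epsilon_i^\perp\| .
\]
With $\|U\|_\Lambda^2=\mathrm{tr}(U\Lambda U^T)$, consider the slab
\[
\Tc_n=\big\{\Delta:\ v\in\Bc,\ \|\Delta^\perp\|_\Lambda\le C_0n^{-2/5}\big\},\qquad C_0=\frac{\lambda_{\min}(\Lambda)^{-1/2}}{1-\kappa}+2\lambda_{\max}(\Lambda)^{1/2}.
\]
We will use the elementary inequality
\begin{equation}\label{sign}
\|\sgn(a)-\sgn(a')\|\le2\|a-a'\|/\|a\| .
\end{equation}

\begin{lemma}\label{lem:event}
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(E1)] $\sum_a|\hat m_a-m_a|\le n^{-2/5}$ and $\|\hat\beta_n^{\LS}-\beta^*-e(v^{\LS})^T\|_F\le n^{-2/5}$.
\item[(E2)] $\min_{i\in\Ic}\|\epsilon_i^\perp\|\ge n^{-3/8}$ and $\frac1n\sum_{i\in\Ic}\|\epsilon_i^\perp\|^{-1}\le C$.
\item[(E3)] $\|\nabla H_n(ev^T)-e\nabla H(v)^T\|_F\le n^{-2/5}$ for all $v\in\Bc$.
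\item[(E4)] For all $\Delta\in\Tc_n$, one has $w_i\ge\|\epsilon_i^\perp\|/2$ for $i\in\Ic$, and
\[
\frac1n\sum_{i\in\Ic}\frac{X_iX_i^T}{w_i}\succeq\Lambda,\qquad \frac1n\sum_{i\in\Ic}\frac{\|\epsilon_i^\perp\|X_iX_i^T}{w_i\bar w_i}\preceq\kappa\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E\sum_a|\hat m_a-m_a|\le2n^{-1/2}\sum_a\mathbb P(\text{type }a)^{1/2}\le Cn^{-1/2}$, and Markov's inequality gives the first part of (E1). The second part follows from Lemma~\ref{lem:track}(ii) and the central limit theorem.

The vector $Z^\perp$ is a nondegenerate Gaussian vector in dimension $q-1\ge3$, so $n\,\mathbb P(\|Z^\perp\|<n^{-3/8})\le Cn^{-1/8}$. Together with the law of large numbers, this gives (E2).

Since $e$ is an eigenvector of $\Sigma$, changing $Z^\perp$ into $-Z^\perp$ preserves the law of $Z$. Hence $\nabla H_n(ev^T)$ is an average of bounded i.i.d.\ matrices with mean $e\nabla H(v)^T$. By Hoeffding's inequality, its deviation is $O(\sqrt{\log n/n})$ uniformly on a $1/n$-net of $\Bc$ with $O(n^2)$ points, with probability tending to one. By \eqref{sign} and (E2), the deviation is $C$-Lipschitz in $v$. This proves (E3).

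On $\Tc_n$, (E2) gives $|w_i/\bar w_i-1|\le Cn^{3/8-2/5}\to0$, uniformly in $i\in\Ic$. If $w_i$ is replaced by $\bar w_i$, the summands in (E4) are continuous in $v$ and are bounded by the integrable variable $C/\|\epsilon_i^\perp\|$. By the uniform law of large numbers, the two averages converge to $L(v)$ and $M(v)$ uniformly on the compact set $\Bc$. Lemma~\ref{lem:track}(v) then yields (E4).
\end{proof}

We work on this event until the end of Section~\ref{sec:mainproof}, and the argument is now deterministic.

\subsection{Analysis of one iteration}

Let $\Delta\in\Tc_n$ have no zero residual. Put $\Delta^+=T_n(\beta^*+\Delta)-\beta^*$, and mark with a $+$ the quantities attached to $\Delta^+$. With $L_n=\frac1n\sum_{i=1}^nX_iX_i^T/w_i\succeq\Lambda$, the iteration reads
\begin{equation}\label{step}
\Delta^+L_n=\frac1n\sum_{i=1}^n\frac{\epsilon_iX_i^T}{w_i},\qquad\text{that is,}\qquad \nabla G_n+(\Delta^+-\Delta)L_n=0 .
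\end{equation}
Since $X$ is bounded, so is $\nabla G_n$, and therefore $\|\Delta^+-\Delta\|_F\le C$. We first show that the iterates cannot leave the slab in the directions orthogonal to $e$.

\begin{lemma}\label{lem:slab}
If $\Delta\in\Tc_n$ and $v^+\in\Bc$, then $\Delta^+\in\Tc_n$.
\end{lemma}

\begin{proof}
Let $U=(\Delta^+)^\perp$. The noise of every outlier is a multiple of $e$, so \eqref{step} gives
\[
UL_n=\frac1n\sum_{i\in\Ic}\frac{\epsilon_i^\perp X_i^T}{w_i}=-\big(\nabla H_n(ev^T)\big)^\perp+\frac1n\sum_{i\in\Ic}\frac{\bar w_i-w_i}{w_i\bar w_i}\,\epsilon_i^\perp X_i^T .
\]
Take the Frobenius inner product with $U$. By (E3), the bound $|\bar w_i-w_i|\le\|\Delta^\perp X_i\|$, the Cauchy--Schwarz inequality and (E4),
\[
\|U\|_\Lambda^2\le n^{-2/5}\|U\|_F+\frac1n\sum_{i\in\Ic}\frac{\|\epsilon_i^\perp\|}{w_i\bar w_i}\|\Delta^\perp X_i\|\,\|UX_i\|
\le\Big(\frac{n^{-2/5}}{\lambda_{\min}(\Lambda)^{1/2}}+\kappa\|\Delta^\perp\|_\Lambda\Big)\|U\|_\Lambda .
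\]
The choice of $C_0$ gives $\|U\|_\Lambda\le C_0n^{-2/5}$.
\end{proof}

\textbf{Isolating the active rails.}
Type $a$ contributes $\hat m_a\sgn(\rho_a)\nu_a^T$ to $\nabla G_n$ and $\hat m_a\nu_a\nu_a^T/\|\rho_a\|$ to $L_n$. For a finite set $J$ of rails, let $G_n^J$, $L_n^J$ and $\Gamma^J$ be obtained by deleting the terms of these rails. With $u_a=\rho_a^+/\|\rho_a\|$, equation~\eqref{step} becomes
\begin{equation}\label{force}
\sum_{a\in J}\hat m_au_a\nu_a^T=-\nabla G_n^J-(\Delta^+-\Delta)L_n^J .
\end{equation}
Suppose that $\bar v\in\Bc$, that $\|\Delta-e\bar v^T\|_F\le r$, and that $|\nu_a\cdot\bar v-c_a|\ge\chi$ for all types $a\notin J$, where $n^{-2/5}\le r\le\chi/4$ and $\chi\le1$. Then $\|\rho_a\|\ge\chi/2$ for $a\notin J$. Using (E1)--(E4) and~\eqref{sign}, we obtain
\begin{equation}\label{perturb}
\|L_n^J\|\le C/\chi,\qquad \big\|\nabla G_n^J-e\,\nabla\Gamma^J(\bar v)^T\big\|_F\le Cr/\chi .
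\end{equation}

\textbf{Scales.}
Put $\xi_j=\xi_0(j+1)^{-6}$ and $\eta_j=\xi_j^{16}$. We take the constant $\xi_0$ so small that, for all $j$, the number $\xi_j$ is a lower bound for
\[
m_j,\quad m_{j+1},\quad \tau_j,\quad \sigma_j,\quad \sigma_{j+1},\quad \tau_j\sigma_j,\quad R/3
\]
and for the margin in Lemma~\ref{lem:track}(iv). The constants $C$ do not depend on $\xi_0$, so we may also absorb finitely many of them in a factor $1/\xi_0$. Call $j$ \emph{admissible} if $n^{-2/5}\le\eta_j^4$. For such a $j$, (E1) gives $\hat m_i=m_i+O(\eta_j^4)$ and $m_i/2\le\hat m_i\le2m_i$ for $i\in\{j,j+1\}$.

In the next two lemmas, $j$ is admissible, $\xi=\xi_j$ and $\eta=\eta_j$. The position $s$ along rail $j$ is defined by
\begin{equation}\label{coord}
v=v_j+s\,d_j+(e^T\rho_j)\,(1,0)^T .
\end{equation}

\begin{lemma}[Sliding]\label{lem:slide}
If $\Delta\in\Tc_n$, $0<\|\rho_j\|\le\eta^4$ and $\eta\le s\le\sigma_j-\eta$, then
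\[
\|u_j\|\le\eta^{-2}\qquad\text{and}\qquad-\eta\le s^+\le s-\eta^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:track}(iv) and~\eqref{adjacent}, we may apply~\eqref{perturb} with $J=\{j\}$, $\bar v=v_j+sd_j$, $r=C\eta^4$ and $\chi=\xi\eta$. The right-hand side of~\eqref{force} is then $O(\xi^{-1}\eta^{-1})$. Hence $\|u_j\|\le C\xi^{-2}\eta^{-1}\le\eta^{-2}$, and $\rho_j^+=O(\eta^3\xi^{-2})$. By~\eqref{coord},
\[
v^+-v=(s^+-s)d_j+O(\eta^3\xi^{-2}).
\]
Multiply~\eqref{force} by $e^T$ on the left and by $d_j$ on the right. The left-hand side vanishes, and $\nabla\Gamma^J(\bar v)\cdot d_j=\mu_j(s)\ge m_{j+1}\tau_j\ge\xi^2$. With $W=d_j^TL_n^Jd_j$, we get
\begin{equation}\label{slide}
W(s-s^+)=\mu_j(s)+O(\eta^2\xi^{-3})=\mu_j(s)\big(1+O(\eta^2\xi^{-5})\big).
\end{equation}
Since $W\le C/(\xi\eta)$, this gives $s-s^+\ge\xi^3\eta/C\ge\eta^2$.

For the other bound, keep in $W$ only the Gaussian observations and rail $j+1$, for which $\|\rho_{j+1}\|=\tau_js+O(\eta^4)$. As $\nabla^2H\preceq\Lambda$ on $\Bc$, \eqref{slope} yields
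\[
sW\ge s\,d_j^T\Lambda d_j+\frac{\hat m_{j+1}\tau_j^2\,s}{\|\rho_{j+1}\|}\ge\mu_j(s)\big(1-C\eta^3\xi^{-1}\big).
\]
By~\eqref{slide} and $s\le1$, we conclude that $s-s^+\le s(1+C\eta^2\xi^{-5})\le s+\eta$.
\end{proof}

\begin{lemma}[Waiting]\label{lem:wait}
If $\Delta\in\Tc_n$ and both $\|\rho_j\|$ and $\|\rho_{j+1}\|$ lie in $(0,\eta]$, then
\[
2\le\|u_j\|\le\xi^{-2},\qquad e^Tu_j\le-\tfrac12\|u_j\|,\qquad \|u_{j+1}\|\le\xi^8 .
\]
\end{lemma}

\begin{proof}
The matrix with columns $\nu_j$ and $\nu_{j+1}$ has determinant $\pm\tau_j$, so its inverse has norm $O(1/\xi)$. Since $v_j$ lies on both rails, every $\Delta$ satisfies
\begin{equation}\label{vertex}
\|\Delta-ev_j^T\|_F\le C\xi^{-1}\big(\|\rho_j\|+\|\rho_{j+1}\|\big).
\end{equation}
Apply~\eqref{perturb} with $J=\{j,j+1\}$, $\bar v=v_j$, $r=C\eta/\xi$ and $\chi=\xi$. By Lemma~\ref{lem:track}(iii),
\[
\|L_n^J\|\le C/\xi,\qquad \nabla G_n^J=\lambda_je\nu_j^T+O(\eta\xi^{-2}).
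\]
The right-hand side of~\eqref{force} is therefore $O(1/\xi)$, so $u_j$ and $u_{j+1}$ are $O(\xi^{-3})$. By~\eqref{vertex}, this improves the bound on the step to $\Delta^+-\Delta=O(\eta\xi^{-4})$. The right-hand side of~\eqref{force} is thus $-\lambda_je\nu_j^T+O(\eta\xi^{-5})$, whence
\[
u_j=-\frac{\lambda_j}{\hat m_j}\,e+O(\eta\xi^{-7}),\qquad u_{j+1}=O(\eta\xi^{-7}).
\]
The claims follow from $\eta\xi^{-7}=\xi^9$ and $3\le\lambda_j/\hat m_j\le C/\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:mainproof}

Let $\ell_j=2^j\ell_0$. Since $\eta_j^{-3}$ is a polynomial in $j$, we can fix $\ell_0$ so that $\ell_j\ge\eta_j^{-3}$ for all $j$. Say that an iterate \emph{opens stage $j$} if, in the coordinates~\eqref{coord} of rail $j$,
\[
\Delta\in\Tc_n,\qquad \|\rho_j\|\le\exp(-\ell_j),\qquad \eta_j\le s\le\sigma_j-\eta_j .
\]
By (E1), $\beta_{n,0}-\beta^*$ is within $2n^{-2/5}$ of $e(v^{\LS})^T$, and $v^{\LS}$ is the midpoint of $S_0$. So for large $n$, every start allowed in the theorem opens stage $0$.

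Assume first that no residual ever vanishes. Let $j$ be admissible, write $\xi=\xi_j$ and $\eta=\eta_j$, and suppose that some iterate opens stage $j$. We show that a later iterate opens stage $j+1$. By \eqref{coord} and \eqref{vertex}, each iterate produced below has $v$ within $C\xi^{13}$ of $S_j$, hence in $\Bc$. Lemma~\ref{lem:slab} then shows, one step at a time, that it lies in $\Tc_n$.

\textbf{Sliding to $v_j$.}
Apply Lemma~\ref{lem:slide} as long as $s\ge\eta$. This lasts at most $\eta^{-2}$ steps, during which
\[
\|\rho_j\|\le\exp\big(-\ell_j+2\eta^{-2}\log(1/\eta)\big)\le\exp(-3\ell_j/4)\le\eta^4 ,
\]
so the lemma remains applicable. At the end we have $|s|\le\eta$, and $\|\rho_{j+1}\|\le\tau_j\eta+C\eta^4\le\eta$.

\textbf{Waiting at $v_j$.}
Now apply Lemma~\ref{lem:wait} as long as $\|\rho_j\|\le\eta$. At each step $\|\rho_{j+1}\|$ decreases and $\|\rho_j\|$ at least doubles, so this lasts a finite number $N_j$ of steps. We have $\eta<\xi^{-2N_j}\exp(-3\ell_j/4)$, and hence $\xi^{2N_j}\le\exp(-\ell_j/2)$. Since $\sqrt{\ell_j}\ge\xi^{-24}$, it follows that
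\begin{equation}\label{duration}
N_j\ge\frac{\ell_j}{4\log(1/\xi)}\ge2\sqrt{\ell_j}\ge2^{j/2}.
\end{equation}
It also follows that, at the end of the wait,
\[
\|\rho_{j+1}\|\le\xi^{8N_j}\le\exp(-2\ell_j)=\exp(-\ell_{j+1}).
\]

\textbf{Leaving along rail $j+1$.}
At that moment, Lemma~\ref{lem:wait} gives $\eta<\|\rho_j\|\le\eta\xi^{-2}=\xi^{14}$ and $e^T\rho_j\le-\eta/2$. Let $s'$ be the position along rail $j+1$. By \eqref{adjacent} and~\eqref{coord},
\[
\tau_j(\sigma_{j+1}-s')=e^T\rho_{j+1}-e^T\rho_j\in\big[\eta/4,\;2\xi^{14}\big].
\]
As $\xi\le\tau_j\le1/4$, we get $\eta\le\sigma_{j+1}-s'\le2\xi^{13}$, and then $s'\ge\xi-2\xi^{13}\ge\eta$. Since $\eta\ge\eta_{j+1}$, this iterate opens stage $j+1$.

\textbf{Conclusion.}
Admissibility means that $n^{-2/5}\le\xi_0^{64}(j+1)^{-384}$. For large $n$, it holds for all $j\le j_n$, where $j_n\ge c\,n^{1/960}$ and $c>0$ is a constant. By induction, the iterates remain in $\Tc_n$ until the end of stage $j_n$. By~\eqref{duration}, this takes at least
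\begin{equation}\label{total}
2^{j_n/2}\ge\exp\big(c\,n^{1/960}/3\big)
\end{equation}
steps, which exceeds $\exp(n^{1/1000})$ for large $n$. On $\Tc_n$ we have $\|\Delta\|_F\ge\|v\|\ge0.9R$.

Finally, suppose that a residual vanishes before the end of stage $j_n$. The argument above is valid until the first time this happens, so the iterate then lies in $\Tc_n$. There, only the residual of a rail, say rail $i$, can be zero. By our convention, all later iterates satisfy $\Delta\nu_i=c_ie$, so that $\|\Delta\|_F\ge c_i/\|\nu_i\|\ge R/2$. \qed

\subsection{Proof of Corollaries~\ref{cor:stop} and~\ref{cor:ext}}

\textbf{The stopping rule.}
Take $j=j_n$ and $N=\lceil\sqrt{\ell_j}\,\rceil$, so that $N+1\le N_j$ by~\eqref{duration}. After $k\in\{N,N+1\}$ steps of the wait at $v_j$,
\[
\|\rho_{j+1}\|\le\xi_j^{8k},\qquad \|\rho_j\|\le\xi_j^{-2k}\exp(-3\ell_j/4)\le\xi_j^{8k},
\]
where the last inequality uses $\sqrt{\ell_j}\ge\xi_j^{-24}$. By~\eqref{vertex}, these two consecutive iterates differ by at most $C\xi_j^{8N-1}\le\exp(-N)$. Since $N\ge2^{j_n/2}$, this is at most $\delta$. So the rule stops no later than this step, at a point of $\beta^*+\Tc_n$.

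\textbf{More covariates.}
Let $p\ge3$. With probability $1/2$, draw $X$ from the above design padded with zeros. Otherwise, draw it uniformly among the last $p-2$ vectors of the canonical basis. Condition~\eqref{reg} holds, and the matrices inverted in~\eqref{fix} and in least squares are block diagonal. The first two columns of the iterates therefore follow the two-dimensional algorithm run on the observations of the first kind. Conditionally on their number, which lies in $[n/3,n]$ with probability tending to one, these observations are i.i.d.\ from the law of Theorem~\ref{th:main}. The bound~\eqref{total} with $n/3$ in place of $n$ gives the result.

\textbf{The Mahalanobis version.}
Take the example built for the covariance $I_q$ and the distance $R/r_0$, where $r_0=\lambda_{\min}(\Sigma)^{1/2}$, and multiply its responses by $\Sigma^{1/2}$. This preserves~\eqref{reg}. It multiplies the parameter and the least-squares estimate by $\Sigma^{1/2}$, and it maps the Euclidean iterates to the Mahalanobis iterates in the same way. We conclude with the inequality $\|\Sigma^{1/2}U\|_F\ge r_0\|U\|_F$. \qed

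\subsection{Proof of Theorem~\ref{th:reg}}

\textbf{The exact minimizer.}
Write $\|\epsilon-\Delta X\|=\|\epsilon\|+\langle D,\Delta\rangle_F+r(\Delta)$, where $D=-\sgn(\epsilon)X^T$ is bounded and centred. We have $0\le r(\Delta)\le\|\Delta X\|^2/(2\|\epsilon\|)$. By~\eqref{reg} and dominated convergence,
\[
\E\, r(\Delta)=\tfrac12\vect(\Delta)^T\mathcal H\vect(\Delta)+o(\|\Delta\|_F^2),\qquad \E\, r(\Delta)^2=o(\|\Delta\|_F^2),
\]
where $\mathcal H=A\otimes\E[XX^T]$ is positive definite because of the Gaussian component. By convexity, $\beta^*$ is the unique minimizer of $G$. Theorem~2.1 of \citet{HP} states that, for a convex loss with such an expansion, the empirical minimizer is asymptotically normal at rate $\sqrt n$, with covariance $\mathcal H^{-1}\E[\vect(D)\vect(D)^T]\mathcal H^{-1}$. This is the matrix in (i).

\textbf{The online estimate.}
Let $D(\Delta)=-\sgn(\epsilon-\Delta X)X^T$ be the stochastic gradient, which is bounded. For the steps $c_\gamma k^{-\gamma}$ with $\gamma\in(1/2,1)$, Theorem~2 of \citet{PJ}, used with the Lyapunov function $\|\Delta\|_F^2$, gives the same limit for $\overline\beta_n$ under the following three conditions:
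\begin{gather*}
\langle\E D(\Delta),\Delta\rangle_F\ge\min(\|\Delta\|_F^2,\|\Delta\|_F)/C,\\
\vect\E D(\Delta)=\mathcal H\vect(\Delta)+O(\|\Delta\|_F^2),\qquad \lim_{\Delta\to0}\E\|D(\Delta)-D\|_F^2=0 .
\end{gather*}
The first follows from convexity and the expansion above, since $\langle\E D(\Delta),\Delta\rangle_F\ge G(\beta^*+\Delta)-G(\beta^*)$. The third follows from~\eqref{sign} and $\E\|\epsilon\|^{-2}<\infty$. The second follows from the same moment condition and from
\[
\Big\|\sgn(\epsilon-y)-\sgn(\epsilon)+\frac{(I_q-V_\epsilon)y}{\|\epsilon\|}\Big\|\le C\,\frac{\|y\|^2}{\|\epsilon\|^2},
\]
which is Taylor's formula if $\|y\|\le\|\epsilon\|/2$ and the triangle inequality otherwise.

\textbf{Zero residuals.}
The matrices $\beta$ with a zero residual form a finite union of affine subspaces of codimension $q\ge2$. Its complement $\Omega$ is open and connected, and $T_n$ is real analytic on $\Omega$ as soon as $\sum_iX_iX_i^T\succ0$. Differentiating the normal equations at $\beta^*$ in a direction $U$ gives
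\[
dT_n(\beta^*)[U]\;\frac1n\sum_{i=1}^n\frac{X_iX_i^T}{\|\epsilon_i\|}=\frac1n\sum_{i=1}^n\frac{\langle\epsilon_i,UX_i\rangle}{\|\epsilon_i\|^3}\big(\epsilon_i-(T_n(\beta^*)-\beta^*)X_i\big)X_i^T .
\]
By~\eqref{reg} and the law of large numbers, $T_n(\beta^*)\to\beta^*$, and the right-hand side converges to $\E[V_\epsilon/\|\epsilon\|]\,U\,\E[XX^T]$. This limit is an invertible linear function of $U$. So, with probability tending to one, the Jacobian determinant of $T_n$ is not identically zero on $\Omega$. Being analytic, it then vanishes only on a null set. By the inverse function theorem, the preimage of a null set under $T_n$ is null. The starts in (ii) form the countable union of the iterated preimages of the complement of $\Omega$, which is therefore null. \qed

\end{document}
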